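# Sharp Confidence Widths for Monte-Carlo Tree Search That Is Never Worse than Uniform Search

Claude

*Autonomous unpublished manuscript*

***Abstract*— Monte-Carlo tree search (MCTS) with a confidence-bound rule at every node can perform worse than searching uniformly. We ask how wide the confidence intervals must be to exclude this on every instance. We answer the question for the perturbation-based best-arm identification (PBAI) of Jin, Park, and Lee, comparing error exponents over all return distributions on $[0,1]$. On planning trees, the critical half-width is exactly $2$, with no dependence on the depth. The published parameters of PBAI meet this threshold asymptotically, so that algorithm is never worse than uniform search. An anytime variant can be better by a factor exponential in the depth. On two-player trees of depth $H$, the critical half-width lies between $2H-2$ and $2H$. The guarantee comes from the mean of the perturbation: multiplying the squared widths by independent copies of any fixed nonconstant random variable destroys it.**

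## I. Introduction

A tree search allocates rollouts according to estimated values. A sub-tree that is underestimated receives few rollouts, and so may remain underestimated. Jin, Park, and Lee [1] address this difficulty in task and motion planning with PBAI, which runs a best-arm rule with randomly perturbed confidence intervals at every node. In their experiments, two standard confidence-bound methods sometimes do worse than random search [1, Sec. V-B]. No such failure is reported for PBAI.

We ask whether PBAI can ever lose to uniform search, and which of its features decides this. The usual bounds cannot settle the question, because the comparison is lost as soon as a proof gives up a constant factor in the exponent. Moreover, a small loss at each node could compound along a path.

We call a search *safe* if, for all bounded return distributions, every wrong answer has an error exponent at least as large as under uniform search. Below, "width" means the half-width of an interval, in units of the range of the return. There are three contributions.

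First, width $2$ makes the search safe on every planning tree (Theorem 1). This covers PBAI with the parameters in its published theorems (Corollary 1). At this width the search remains adaptive enough to multiply the uniform exponent by $\lambda^H$, with $\lambda>1$, on trees with few feasible plans (Theorem 3).

Second, we classify all fixed perturbation laws. The anytime form of PBAI is safe on all planning trees if and only if its perturbation is constant and its width is at least $2$ (Theorems 1 and 4).

Third, an opponent makes the threshold grow with the depth. Width $2H$ is safe on every game tree of depth $H$ (Theorem 2), and no width below $2H-2$ is (Theorem 5).

## II. Related Work

### A. Comparison with Uniform Sampling

Glynn and Juneja [2] computed the error exponents of static allocations. Qin [3] asked whether an adaptive method can dominate uniform sampling. Wang, Ariu, and Proutiere [4] showed that none does for two Bernoulli arms, and that Successive Rejects sometimes loses with three. The closest result to ours is due to Imbens, Qin, and Wager [5]. They construct dominating elimination designs for three or more Gaussian arms with a common variance and a known budget. Recent near-optimal minimax exponents [6] concern the worst instance and do not give dominance.

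All of these works treat trees of depth one. We determine when a rule that acts locally at each node has the dominance property, at any depth and without a parametric model.

A precursor of our argument is the curtailment of Bechhofer and Kulkarni [7]. They observed that bounded outcomes allow one to stop sampling an inferior arm without loss of accuracy.

### B. Monte-Carlo Tree Search

The UCT algorithm can need far more rollouts than uniform search on deep trees [8], [9]. Best-arm methods for trees have fixed-confidence guarantees [10] and exponentially small fixed-budget errors [11], [12]. These bounds do not compare exact exponents with uniform search on every instance.

The selection rule of PBAI is that of UGapE [13] with perturbed widths. Our Lemma 1(b) is essentially an observation of [13], restated as [1, Lemma 2]. The rate $Te^{-T/2}$ stated in [1] does not involve the gaps, so it cannot hold for general noisy returns, by the two-armed lower bound of [14]. We do not use that rate. Corollary 1 gives a guarantee that is valid with noise.

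## III. Problem Formulation

Consider a finite rooted tree of depth at most $H$. We identify an action with the child to which it leads. A rollout descends from the root to a leaf $l$ and observes an independent return from an unknown law on $[0,1]$, as in [10]. Deterministic intermediate rewards can be included in the return. This describes a task plan whose symbolic rewards are fixed and whose motion-planning reward is random.

In a *planning tree*, every internal node is a MAX node. An answer is a leaf, and it is optimal if it has the largest mean. In a *game tree*, the root is a MAX node and the other internal nodes are labelled MAX or MIN in any pattern. An answer is a child of the root, and it is optimal if it has the largest minimax value.

After $T$ rollouts, the search outputs an answer $J_T$ that is optimal for the empirical leaf means. The exponent of an answer $j$ is

$$e(j):=\liminf_{T\to\infty}-\frac1T\log\mathbb P(J_T=j).\tag{1}$$

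*Uniform search* cycles through the children at each node and breaks ties in the output uniformly at random. It visits a node $s$ a total of $p(s)T+O(1)$ times, where $p(\text{root})=1$ and each node divides its share $p(s)$ equally among its children. We write $e_{\rm unif}$ for its exponents and $p_{\min}$ for the smallest share.

A search is *safe* on a tree if

$$e(j)\ge e_{\rm unif}(j)\quad\text{for all answers }j\text{ and all leaf laws.}\tag{2}$$

This implies the same comparison for the event that the simple regret exceeds any given $\epsilon$. It also implies the comparison with independent uniformly random rollouts. Those produce the counts of uniform search with probability at least inverse polynomial in $T$, so their exponents are at most $e_{\rm unif}$.

A search is *beaten* on a tree if, for some leaf laws, its total probability of a suboptimal answer has a strictly smaller exponent than under uniform search. A beaten search is not safe.

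### A. Overview

Suppose that the empirical mean of a leaf lies $d$ below the best one. We show that a fraction $e^{-d}$ of its uniform share then suffices to reject it. On a planning tree, the deficits at the nodes of a path add up to $d$, so a local condition gives this fraction at every depth.

The obstacle is that values can change faster than counts can follow. For planning we overcome it with a monotone potential at the leaves. For games we bound the speed at which backed-up values move, and this bound deteriorates with the depth.

## IV. Safe Widths for Perturbation-Based Tree Search

### A. Value Estimation

Let $n(s)$ be the number of visits to $s$. At a leaf, $\hat V$ is the empirical mean, taken to be $0$ before the first visit. At an internal node, it is the maximum or minimum of the children's values. For planning, this is the estimator of [1, Sec. IV-A], up to a shift common to siblings.

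For a leaf $l$ with return $X_l$, define

$$I_l^{\pm}(y):=\sup_{\zeta\ge0}\left\{\pm\zeta y-\log\mathbb E e^{\pm\zeta X_l}\right\}.$$

For disjoint sets of leaves $A^+,A^-$ and positive weights $q$, let

$$E_q(A^+,A^-):=\inf_{y\in[0,1]}\Big[\sum_{l\in A^+}q(l)I_l^+(y)+\sum_{l\in A^-}q(l)I_l^-(y)\Big].\tag{3}$$

We call $(A^+,A^-)$ a *certificate* for $j$ if, for every $y$, empirical means at least $y$ on $A^+$ and at most $y$ on $A^-$ make $j$ empirically optimal. In a planning tree, the pair consisting of $\{j\}$ and all other leaves is a certificate. We denote its value of $E_p$ by $E_j$.

### B. Action Selection

A node first tries each child once, and an only child is always selected. Otherwise, given widths $\beta(a)$, a MAX node computes

$$U(a):=\hat V(a)+\beta(a),\qquad L(a):=\hat V(a)-\beta(a),\qquad B(a):=\max_{a'\ne a}U(a')-L(a).$$

It sets $b:=\arg\min_a B(a)$ and $u:=\arg\max_{a\ne b}U(a)$, and selects whichever of $b,u$ has the larger width. Ties follow a fixed order. A MIN node applies the same rule to $1-\hat V$.

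The *original PBAI*, with $R_{\max}=1$, uses

$$\beta(a)=\sqrt{2\sqrt T\,g_a/n(a)}.\tag{4}$$

The positive perturbations $g_a$ are drawn afresh at each visit. With the parameters of [1, Theorems 1 and 2], they have a common mean $\mu\ge\sqrt T$ and are sub-Gaussian with variance proxy at most $1$. We have omitted the additive tolerance in [1, Eq. (5)], which cancels from every comparison.

To separate the size of the widths from their randomness, we also consider the *anytime PBAI*,

$$\beta(a)=\sqrt{G_aN/n(a)},\qquad N:=\max_{a'}n(a').\tag{5}$$

Here the maximum is over the children of the current node, and the $G_a$ are fresh independent copies of a positive random variable $G$. When $G$ is the constant $\gamma^2$, the smallest width at every node is $\gamma$. We call this case PBAI($\gamma$) and write $\kappa:=2/\gamma$.

### C. Theoretical Analysis

We begin with two lemmas on the selection rule. They are stated for MAX nodes with at least two children, and MIN nodes are symmetric. All proofs appear in the supplementary material below.

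**Lemma 1.** *Suppose that all children have been tried and that child $i$ is selected.*

- *(a) Some sibling $a$ has $\beta(a)\le\beta(i)$.*
- *(b) Every sibling $a$ has $\beta(a)\le\beta(i)$ or $U(a)\le U(i)$. Hence $\beta(a)\le\beta(i)+(\hat V(i)-\hat V(a))_+$.*
- *(c) Of any two siblings with values greater than $\hat V(i)$, at least one has $U(a)\le U(i)$.*

**Lemma 2.** *PBAI($\gamma$) has the following properties.*

- *(a) The two largest counts among the children differ by at most one.*
- *(b) The selected child has no more visits than any sibling of equal or greater value.*
- *(c) Every child has $n(a)\ge(N-1)(1+1/\gamma)^{-2}$.*
- *(d) If the selected child $i$ has two siblings with values at least $\hat V(i)+z$, where $z\ge0$, then $n(i)\le N(1+z/\gamma)^{-2}\le N/(1+\kappa z)$.*

The next two lemmas show how many samples suffice to match uniform search.

**Lemma 3.** *Fix $A^+,A^-,q$, and $\tau>0$. Let $\mathcal E$ be the event that there exist $y\in[0,1]$ and sample sizes $n_l$ such that the means $x_l$ of the first $n_l$ returns satisfy*

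$$x_l\ge y\ \text{ on }A^+,\qquad x_l\le y\ \text{ on }A^-,\qquad n_l\ge q(l)\,\tau\,e^{-|x_l-y|}\ \text{ on }A^+\cup A^-.$$

*Then $\mathbb P(\mathcal E)\le(1+z)e^{-z}$, where $z=\tau E_q(A^+,A^-)$. The bound is read as $0$ if $z=\infty$.*

**Lemma 4.** *Every certificate for $j$ satisfies $e_{\rm unif}(j)\le E_p(A^+,A^-)$. In a planning tree, $e_{\rm unif}(j)=E_j$.*

The following deterministic lemma passes from the nodes to the leaves. Its general weights are needed only in Theorem 3.

**Lemma 5.** *In a planning tree, let $\mathcal S$ consist of some leaves and their ancestors. Let $q:\mathcal S\to[q_{\min},1]$ be equal on siblings, with $q_{\min}>0$ and $q(\mathrm{root})=1$. Let $M\ge0$. Suppose that the following hold at every internal $s\in\mathcal S$ during the first $T$ rollouts.*

- *(i) At all times, $n(s)/q(s)\le\max_a(n(a)+M)/q(a)$, where $a$ ranges over the children in $\mathcal S$.*
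- *(ii) With at most $M$ exceptions, whenever a child $i\in\mathcal S$ is selected, $\hat V(i)$ is attained at a leaf of $\mathcal S$ in its sub-tree, and every sibling $a\in\mathcal S$ satisfies*

$$n(a)\ge n(i)\,e^{-(\hat V(i)-\hat V(a))_+}-M.\tag{6}$$

*Then, at time $T$, every leaf $l\in\mathcal S$ satisfies*

$$n(l)\ge q(l)\,(T-T_0)\,e^{-(\hat V(\mathrm{root})-\hat V(l))},\qquad T_0:=7\cdot3^H(M+1)/q_{\min}.$$

These lemmas yield the guarantee for planning.

**Theorem 1.** *On a planning tree, suppose that the widths at each visit are $\beta(a)=\sqrt{c/n(a)}$, where $c$ is common to the children and may depend on the past. Suppose that the selected child always has width at least $2$. Then, for all $T>T_0:=7\cdot3^H/p_{\min}$ and every leaf $j$,*

$$\mathbb P(J_T=j)\le\big(1+(T-T_0)E_j\big)\,e^{-(T-T_0)E_j}.\tag{7}$$

*In particular, PBAI($\gamma$) is safe on every planning tree when $\gamma\ge2$.*

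**Corollary 1.** *The original PBAI is safe on every planning tree. For large $T$, it satisfies (7) with $T_0=O(T^{3/4})$ and an additional term $e^{-T^{5/4}}$.*

The reason is that the selected child has at most about $T/2$ visits. With $g_a$ at least about $\sqrt T$, its width (4) is at least about $2$.

For games, we use the following notation. Primes refer to an earlier time $t'\le t$. We write $X\lesssim Y$ if $X\le Y+O(1/t')$ for all large $t'$, uniformly over $t$ and over all sequences of returns. Constants may depend on the tree and on $\gamma$. If only one time is involved, then $t'=t$. The symbol $\approx$ means that both inequalities hold.

Let $\rho(s):=\log(n(s)/n'(s))$. A node is *$r$-slow* if

$$\hat V(s)\gtrsim e^{-r\rho(s)}\hat V'(s)\quad\text{and}\quad 1-\hat V(s)\gtrsim e^{-r\rho(s)}\big(1-\hat V'(s)\big).\tag{8}$$

**Lemma 6.** *Run PBAI($\gamma$). Let $s$ be a MAX node with at least two children, all $r$-slow, where $\kappa r\le1$. Let $W$ be the second largest of their values, counted with multiplicity.*

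- *(a) Every child satisfies $\beta(a)\approx\gamma+(W-\hat V(a))_+$.*
- *(b) If $\kappa r<1$, then $s$ is $r/(1-\kappa r)$-slow.*

*The symmetric statements hold at MIN nodes.*

Thus $1/r$ falls by at most $\kappa$ per level, which leads to the condition $\kappa H\le1$.

**Theorem 2.** *If $\gamma\ge2H$, then PBAI($\gamma$) is safe on every game tree of depth at most $H$.*

## V. Benchmark Results

We now analyze three families of trees. The first measures the possible gain. The other two show that the widths above are needed.

### A. Benchmark Environments

*1) Sparse World:* The planning tree is complete and $K$-ary, with depth $H$. The feasible plans form a complete $k$-ary sub-tree with the same root and depth, where $2\le k<K$. Their returns have arbitrary laws on $[\theta,1]$, where $\theta>0$. Every other plan returns $0$.

*2) Single-Choice World:* The tree has depth one and $K\ge3$ leaves. Leaf $1$ is Bernoulli, and the others return a constant $y$.

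*3) Amplifier World:* An amplifier of height $0$ is a Bernoulli($1/2$) leaf. An amplifier of height $h+1$ is a MAX node whose children are two amplifiers of height $h$ and $K-2$ leaves returning $0$. The root of the game has three children: two leaves returning a constant $y$, and a MIN node $w$. The children of $w$ are an amplifier of height $H-2$ and a Bernoulli leaf, called the *pivot*.

### B. Results and Analysis

**Theorem 3.** *In Sparse World, PBAI($\gamma$) with $\gamma\ge2$ satisfies, for every leaf $j$,*

$$e(j)\ge\lambda^H e_{\rm unif}(j),\qquad\lambda:=\frac{K}{k+(K-k)(1+\theta/\gamma)^{-2}}>1.$$

For $K=H=10$, $k=\gamma=2$, and $\theta=1/2$, the factor is about $30$. This gain comes from the depth. By Lemma 2(c), a single node with $\gamma\ge2$ asymptotically gives no child more than $9/4$ times its uniform share.

**Theorem 4.** *Unless $G$ is almost surely a constant that is at least $4$, the anytime PBAI is beaten in Single-Choice World, for every $K\ge3$. This remains true under any other rule for choosing the final answer.*

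**Theorem 5.** *Let $H\ge2$ and $\gamma<2H-2$. For suitable $K$ and $y$, PBAI($\gamma$) is beaten in Amplifier World.*

Inserting forced moves makes the players alternate and at most doubles the depth. Hence the safe width also grows linearly on alternating trees. Table I collects the thresholds.

TABLE I: Safety of PBAI($\gamma$) on Trees of Depth at Most $H$

| Trees | Safe on every tree | Beaten on some tree |
|---|---|---|
| Planning | $\gamma\ge2$ | $\gamma<2$ |
| Games | $\gamma\ge2H$ | $\gamma<2H-2$ |

## VI. Conclusions

PBAI never has a smaller error exponent than uniform search on a planning tree, because the mean of its perturbation makes its intervals wide enough. The required width is twice the range of the return for planning, and about $2H$ times that range for games. Independent perturbations of fixed relative size forfeit the guarantee.

Several points remain open. We have located the game threshold only to within an additive $2$, and Theorem 5 concerns the empirically best answer. The factor $3^H$ in the starting time $T_0$ has not been optimized. Finally, we have not treated separate estimates of noisy intermediate rewards, or the variant in [1, Algorithm 3] that stores the best observed return instead of a mean.

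## Supplementary Material

We regard each leaf as holding an independent i.i.d. sequence of returns, which the search reads in order. At a selection, counts and values are those just before the visit.

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Part (a) holds because $i$ is the wider of $b$ and $u$.

For (b), the case $i=u$ follows from the definitions. Let $i=b$, so that $\beta(b)\ge\beta(u)$. Suppose that $U(u)>U(b)$. Then $u$ has the largest upper bound, and $L(u)>L(b)$. Therefore
$$B(u)\le U(u)-L(u)<U(u)-L(b)=B(b),$$
a contradiction. So $b$ has the largest upper bound.

For (c), suppose that both siblings $a_1,a_2$ have upper bounds greater than $U(i)$. One of them differs from $b$, so $i\ne u$. By (b), $\beta(a_1)\le\beta(i)$, and hence $L(a_1)>L(i)$. Then
$$B(a_1)\le\max_aU(a)-L(a_1)<\max_aU(a)-L(i)=B(i).$$
So $i\ne b$, a contradiction. ∎

*Lemma 2.* The claims are immediate while children are being tried for the first time. Afterwards, a larger width means a smaller count. By Lemma 1(a), a child with strictly the largest count is never selected, which gives (a). Lemma 1(b) gives (b).

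For (c), consider the visit that first raised the largest count to $N\ge2$. The selected child had count $N-1$ and width $\gamma$. By Lemma 1(b), every width was at most $\gamma+1$, which is the claimed bound.

Part (d) is trivial for $z=0$. Otherwise Lemma 1(c) gives a sibling $a$ with $\beta(i)\ge\beta(a)+z\ge\gamma+z$. ∎

### B. Proofs of Lemmas 3 and 4

*Lemma 3.* Fix $y$ and $l\in A^-$. Take any $\zeta\ge0$ for which
$$\varphi:=-\zeta y-\log\mathbb Ee^{-\zeta X_l}>0.$$
Since $X_l\le1$, we have $\varphi\le\zeta(1-y)$.

Suppose that $n_l$ satisfies the conditions, and put $d=y-x_l\in[0,y]$. Then $d<1$ and $\zeta\ge\varphi/(1-d)$. Consider the mean-one martingale $\prod_{m\le n}\big(e^{-\zeta X_{l,m}}/\mathbb Ee^{-\zeta X_l}\big)$. At $n=n_l$, its logarithm is

$$n_l(\varphi+\zeta d)\ge\frac{n_l\varphi}{1-d}\ge n_le^d\varphi\ge q(l)\tau\varphi.$$

Apply Ville's maximal inequality and optimize over $\zeta$. A suitable $n_l$ exists with probability at most $e^{-q(l)\tau I_l^-(y)}$. Replacing $X_l$ by $1-X_l$ gives the analogous bound on $A^+$.

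Let $C^\pm(y)$ be the event that all leaves in $A^\pm$ have suitable sample sizes. By independence,
$$\mathbb P(C^+(y))\,\mathbb P(C^-(y))\le e^{-z}\quad\text{for every }y.$$
The events $C^+(y)$ decrease with $y$, and the events $C^-(y)$ increase. Put
$$\xi^\pm:=\inf\{\mathbb P(C^\pm(y)):C^\pm(y)\text{ occurs}\},\qquad\inf\emptyset:=1.$$

For $v\in(0,1]$, the event $\{\xi^\pm<v\}$ is a nested union of events of probability less than $v$. So it has probability at most $v$. Thus $\xi^+$ and $\xi^-$ are independent, and each stochastically dominates a uniform variable on $[0,1]$.

On $\mathcal E$, we have $\xi^+\xi^-\le e^{-z}$. For two independent uniform variables, this event has probability $(1+z)e^{-z}$. ∎

*Lemma 4.* We use Cramér's theorem for closed half-lines [15, Cor. 2.2.19]. For every $y$, the mean of $n$ returns is at least $y$ with probability $e^{-nI_l^+(y)+o(n)}$, and at most $y$ with probability $e^{-nI_l^-(y)+o(n)}$, whenever the respective rate is finite.

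Under uniform search, the counts are deterministic and the leaves are independent. When the inequalities of a certificate hold, $j$ is output with probability at least the reciprocal of the number of answers. Multiplying these probabilities and optimizing over $y$ proves the first claim. For planning, the reverse inequality is Lemma 3 with $q=p$ and $\tau=T-O(1)$. ∎

### C. Proof of Lemma 5

Define
$$\Phi(s):=\frac{n(s)e^{-\hat V(s)}}{q(s)},\qquad\Delta:=\frac{M+1}{q_{\min}}.$$
At a leaf, $\Phi$ never decreases. Indeed, after $n\ge1$ samples, one more return raises the mean by at most $1/(n+1)\le\log(1+1/n)$.

Let $D_0=0$ and $D_h=3D_{h-1}+5\Delta$. We prove by induction that, at all times up to $T$,

$$\Phi(l)\ge\Phi(s)-D_h\tag{9}$$

whenever $s\in\mathcal S$ has height at most $h$ and $l\in\mathcal S$ is a leaf of its sub-tree. The case $h=0$ is trivial. Write $D=D_{h-1}$.

Let $a$ be the child of $s$ leading to $l$, and let $i$ be a most visited child in $\mathcal S$. If every selection of $i$ so far was exceptional, then (i) gives $\Phi(s)\le2\Delta$, and (9) holds. Otherwise, let primes refer to the last non-exceptional selection of $i$. Then $n(i)\le n'(i)+M+1$, so (i) gives

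$$\frac{n(s)}{q(s)}\le\frac{n'(i)}{q(i)}+2\Delta.\tag{10}$$

*Case 1: $a=i$ or $\hat V'(a)\ge\hat V'(i)$.* Here $n(a)\ge n'(i)-M$, by (6) if $a\ne i$. Since $\hat V(a)\le\hat V(s)$, (10) gives $\Phi(a)\ge\Phi(s)-3\Delta$. The induction hypothesis at the present time proves (9).

*Case 2: $\hat V'(a)<\hat V'(i)$.* Now (6) gives $\Phi'(a)\ge\Phi'(i)-\Delta$. By monotonicity at the leaf and the induction hypothesis at the earlier time,

$$\Phi(l)\ge\Phi'(l)\ge\Phi'(i)-D-\Delta.\tag{11}$$

Let $j\in\mathcal S$ be a leaf attaining $\hat V'(i)>0$, and put $m=n'(j)\ge1$. The induction hypothesis for $i$ and $j$ gives $\Phi'(i)\le m/q_{\min}+D$.

Leaf $j$ has since received at most $M+1$ returns. Hence
$$\hat V(s)\ge\hat V(j)\ge\hat V'(i)-\delta,\qquad\delta:=\frac{M+1}{m+M+1}.$$
We have $e^\delta\le1+2\delta$ and $\delta\Phi'(i)\le\Delta+D$. So (10) yields
$$\Phi(s)\le e^\delta\Phi'(i)+2\Delta\le\Phi'(i)+2D+4\Delta.$$
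Together with (11), this proves (9).

Finally, $D_H=\tfrac52(3^H-1)\Delta$, so $eD_H\le T_0$. With $y=\hat V(\text{root})\le1$, (9) gives
$$\Phi(l)\ge Te^{-y}-D_H\ge(T-T_0)e^{-y}.\qquad∎$$

### D. Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Apply Lemma 5 to the whole tree with $q=p$ and $M=0$. Condition (i) holds because the largest count is at least the average.

Inequality (6) is trivial when $n(i)=0$. Otherwise put $d=(\hat V(i)-\hat V(a))_+$. Lemma 1(b) and $\beta(i)\ge2$ give

$$\frac{n(a)}{n(i)}=\frac{\beta(i)^2}{\beta(a)^2}\ge(1+d/2)^{-2}\ge e^{-d}.$$

By Lemma 5, the event $J_T=j$ implies the event of Lemma 3, with $A^+=\{j\}$, $A^-$ the other leaves, $\tau=T-T_0$, and $y=\hat V(j)$. This proves (7). Safety follows from Lemma 4. ∎

*Corollary 1.* Put $\delta=T^{-1/4}$, $\omega=(1-\delta)/(1+\delta)$, and $M=4T^{3/4}$. Call a visit exceptional if $|g_a-\mu|>T^{1/4}$ for some child $a$.

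At a node with $K$ children, a visit is exceptional with conditional probability at most $2Ke^{-\sqrt T/2}$. For large $T$, more than $M$ exceptional visits therefore occur with probability at most
$$2^T\big(2Ke^{-\sqrt T/2}\big)^M=e^{-2T^{5/4}+O(T)}.$$
The sum over all nodes is at most $e^{-T^{5/4}}$ for large $T$.

Consider a non-exceptional visit at which all children have been tried. Every ratio $g_a/g_i$ is at least $\omega$. By Lemma 1(a), some sibling has at least $\omega n(i)$ visits, so $n(i)\le T/(1+\omega)$. Hence
$$\beta(i)^2\ge2(1-\delta)(1+\omega)=4\omega.$$
With $d$ as above, Lemma 1(b) gives

$$\frac{n(a)}{n(i)}\ge\omega\Big(1+\frac d{2\sqrt\omega}\Big)^{-2}\ge\omega^2e^{-d}\ge e^{-d}-4\delta.$$

Since $4\delta n(i)\le M$, (6) holds. Lemmas 3–5 finish the proof as before. ∎

### E. Proofs of Lemma 6 and Theorem 2

By Lemma 2(c), every node has at least $ct$ visits at every large time $t$, for a constant $c>0$. Consequently, all widths are bounded, and one rollout changes any value or log-count by $O(1/t)$. Also, the last visit to any node before time $t$ occurs at a time of order $t$. Errors $O(1/t')$ at such visits are therefore $O(1/t)$.

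*Lemma 6.* Write
$$x(a):=\log\frac N{n(a)}=2\log\frac{\beta(a)}\gamma,\qquad\Gamma:=\log\frac N{N'}.$$
Then $\rho(a)=\Gamma+x'(a)-x(a)$.

*Step 1: the upper bound in (a).* Of the two most visited children, let $i$ have the smaller value, so that $\hat V(i)\le W$. Let primes refer to its last selection. By Lemma 2(a), $n'(i)\ge N-2$. Hence $\Gamma\approx0$, $\beta'(i)\approx\gamma$, and $\hat V'(i)\approx\hat V(i)$.

For any child $a$, the inequalities $\beta(a)/2\ge\gamma/2\ge r$ give
$$\beta'(a)\approx\beta(a)e^{\rho(a)/2}\ge\beta(a)+r\rho(a).$$
By (8), $\hat V(a)\lesssim\hat V'(a)+r\rho(a)$. Therefore $\beta(a)\lesssim\beta'(a)$ and $U(a)\lesssim U'(a)$. Lemma 1(b) now gives $\beta(a)\lesssim\gamma$ or $U(a)\lesssim W+\gamma$, as required. In particular, at every large time,

$$x(a)\lesssim\kappa\,(W-\hat V(a))_+.\tag{12}$$

*Step 2: the rise of the two largest values.* Now let $t'\le t$ be arbitrary. Take $Z\in\{W',\hat V'(s)\}$ and a child $a$ with $z:=Z-\hat V'(a)\ge0$. By (12) at time $t'$ and $\kappa r\le1$, we have $r\rho(a)\lesssim r\Gamma+z$. So (8) gives

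$$1-\hat V(a)\gtrsim e^{-r\Gamma}e^{-z}\big(1-\hat V'(a)\big)\ge e^{-r\Gamma}(1-Z),$$

where the last step uses $e^{-z}\ge1-z$. For $Z=\hat V'(s)$, this applies to all children. For $Z=W'$, it applies to all but at most one. Therefore

$$1-\hat V(s)\gtrsim e^{-r\Gamma}\big(1-\hat V'(s)\big),\qquad1-W\gtrsim e^{-r\Gamma}(1-W').\tag{13}$$

*Step 3: the lower bound in (a).* Let primes refer to the last selection of $a$. If $W'>\hat V'(a)$, Lemma 2(d) gives $\beta'(a)\ge\gamma+W'-\hat V'(a)$. Otherwise this inequality is trivial. By (13), $W\lesssim W'+r\Gamma$. Since $\hat V(a)\approx\hat V'(a)$,
$$\beta(a)\approx\beta'(a)e^{\Gamma/2}\ge\beta'(a)+r\Gamma\gtrsim\gamma+W-\hat V(a).$$
Together with $\beta(a)\ge\gamma$, this proves (a).

*Step 4: proof of (b).* Let $t'\le t$ be arbitrary. A child $a$ of largest value at time $t'$ has $x'(a)\approx0$, and so $\rho(a)\lesssim\Gamma$. Hence

$$\hat V(s)\ge\hat V(a)\gtrsim e^{-r\Gamma}\hat V'(s).\tag{14}$$

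We claim that every child satisfies $\rho(a)\gtrsim(1-\kappa r)\Gamma$. This is clear if $\rho(a)\ge\Gamma$. Otherwise (8) gives $\hat V(a)\gtrsim e^{-r\Gamma}\hat V'(a)$, and (13) gives

$$W-\hat V(a)\lesssim1-e^{-r\Gamma}+e^{-r\Gamma}\big(W'-\hat V'(a)\big)\le r\Gamma+\big(W'-\hat V'(a)\big)_+.$$

By (a), $x(a)\approx\psi\big((W-\hat V(a))_+\big)$, and likewise at time $t'$. Here $\psi(z)=2\log(1+z/\gamma)$ is increasing and $\kappa$-Lipschitz. Thus $x(a)-x'(a)\lesssim\kappa r\Gamma$, which proves the claim.

Since $n(s)=\sum_an(a)$, it follows that $\rho(s)\gtrsim(1-\kappa r)\Gamma$. Substituting this into (13) and (14) proves (b). For MIN nodes, replace every value by its complement. ∎

*Theorem 2.* A leaf is $1$-slow, because $n\hat V$ and $n(1-\hat V)$ never decrease. A node with one child inherits slowness from it, and (8) is preserved when $r$ increases.

Since $\kappa H\le1$, induction with Lemma 6(b) shows that a node of height $h\le H-1$ is $(1-\kappa h)^{-1}$-slow. This parameter is at most $1/\kappa$, so Lemma 6(a) applies at every node with at least two children. By (12), its counterpart at MIN nodes, and $\kappa\le1$, every child $a$ of every node $s$ satisfies

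$$\frac{n(a)}{p(a)}\ge\big(1-O(1/T)\big)\frac{n(s)}{p(s)}\,e^{-|\hat V(s)-\hat V(a)|}\tag{15}$$

at time $T$.

Suppose that $J_T=j$, and put $y=\hat V(j)=\hat V(\text{root})$. Starting at $j$, follow one best child at each MAX node and all children at each MIN node. Let $A^+$ be the set of leaves reached. Starting at the other root children, follow all children at each MAX node and one child of least value at each MIN node. Let $A^-$ be the set of leaves reached. The pair $(A^+,A^-)$ is a certificate for $j$.

Values are nondecreasing along the paths from the root to $A^+$, and nonincreasing along those to $A^-$. So (15) telescopes to
$$n(l)\ge p(l)\big(T-O(1)\big)e^{-|\hat V(l)-y|}\qquad(l\in A^+\cup A^-).$$
Apply Lemma 3 to each of the finitely many certificates for $j$. A union bound and Lemma 4 give $e(j)\ge e_{\rm unif}(j)$. ∎

### F. Proof of Theorem 3

Let $\mathcal S$ be the feasible sub-tree, let $\alpha=(1+\theta/\gamma)^{-2}$, and set $q(s)=(\lambda/K)^{\mathrm{depth}(s)}$.

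By Lemma 2(c), all leaves below $s\in\mathcal S$ have been visited once $n(s)$ exceeds a constant. From then on, each feasible child has value at least $\theta$, attained at a feasible leaf. By Lemma 2(d), every infeasible child therefore has at most $\alpha N+O(1)$ visits at all times.

Let $N_f$ be the largest count of a feasible child. Since $\alpha<1$, we get $N\le N_f+O(1)$. Hence
$$n(s)\le\big(k+(K-k)\alpha\big)N_f+O(1)=(K/\lambda)N_f+O(1).$$
This is condition (i) of Lemma 5, with a constant $M$. Condition (ii) follows as in Theorem 1, with the initial visits as the exceptions.

For a feasible leaf $j$, let $F$ be the set of other feasible leaves. Lemmas 3 and 5 give
$$e(j)\ge E_q(\{j\},F)=\lambda^HE_p(\{j\},F).$$
For $y<\theta$, the leaves of $F$ contribute $\infty$ to (3). For $y\ge\theta$, the infeasible leaves contribute $0$. Thus $E_p(\{j\},F)=E_j$, which equals $e_{\rm unif}(j)$.

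For an infeasible leaf $j$, we have $E_j=\infty$, and Theorem 1 gives $e(j)=\infty$. ∎

### G. Proof of Theorem 4

We first find $y\in(0,1)$, $\eta>0$, and $C<\infty$ with the following property for infinitely many $T$. There are a binary sequence for leaf $1$ and an event for the perturbations, of probability at least $e^{-CT}$, on which the search reads

$$\text{at most }(1-\eta)\frac{yT}K\text{ ones and at most }(1-\eta)\frac{(1-y)T}K\text{ zeros.}\tag{16}$$

*Constant $G=\gamma^2<4$.* Since $\kappa>1$, we can choose a rational $y\in(0,1)$ with $(1-y)(1+\kappa y)>1$. Take a large integer $m$ such that $m/(1-y)$ is an integer. Give leaf $1$ a sequence of $m$ zeros followed by ones. Let $T$ be the time at which its count reaches $m/(1-y)$. This time is finite by Lemma 2(c), and the empirical mean of leaf $1$ is then $y$.

When leaf $1$ was selected with count $m$, Lemma 2(d) gave $N\ge m(1+\kappa y)$. By Lemma 2(b), the other leaves have counts within one of each other. So each has at least $m(1+\kappa y)-1$ visits at time $T$. Hence $n(1)\le(1-\eta)T/K$ for a fixed $\eta>0$ and all large $m$, which proves (16).

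*Nonconstant $G$.* Choose $0<g_1<g_2<g_3$ such that
$$\mathbb P(G\le g_1)>0,\qquad\mathbb P(g_2\le G\le g_3)>0,\qquad g_1g_3<g_2^2.$$
To do so, place $g_1$ between two points of the support, and take a short interval around the larger point. Consider the event that, in every round, $G_1\le g_1$ and all other $G_a$ lie in $[g_2,g_3]$. It has probability at least $e^{-CT}$ for some $C$.

On this event, Lemma 1(a) and Lemma 1(b) respectively give
$$n(1)\le\frac{g_1}{g_2}\max_{a\ge2}n(a)+1,\qquad\max_{a\ge2}n(a)\le\frac{g_3}{g_2}\min_{a\ge2}n(a)+1.$$
So $n(1)\le(1-2\eta)T/K$ for some $\eta>0$ and all large $T$. Taking $y=1/2$ and an alternating sequence proves (16).

*Comparison with uniform search.* Given the sequence and the event, suppose first that the output is leaf $1$ with probability at least $1/2$, for infinitely many of these $T$. Let leaf $1$ be Bernoulli($\pi$) with $\pi<\min(y,1/2)$, so that it is suboptimal.

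Given perturbations in the event, the observed returns agree with the sequence with probability at least $2^{-T}\pi^{(1-\eta)yT/K}$. Hence the error exponent is at most
$$C+\log2+(1-\eta)\frac yK\log\frac1\pi.$$
Uniform search errs only if the empirical mean of leaf $1$ is at least $y$. Since $\mathbb P(\mathrm{Bin}(n,\pi)\ge yn)\le2^n\pi^{yn}$, its exponent is at least
$$\frac{y\log(1/\pi)-\log2}{K}.$$
This is strictly larger for small $\pi$.

In the remaining case, another leaf is output with probability at least $1/2$ for infinitely many $T$. Take leaf $1$ to be Bernoulli($1-\pi$), and repeat the argument with zeros and $1-y$ in place of ones and $y$. ∎

### H. Proof of Theorem 5

Define
$$c_0=\frac1{1-y},\qquad c_{h+1}=\frac{2c_h+(K-2)(c_h-\kappa)_+}K.$$
As $y\to0$ and $K\to\infty$, the number $c_{H-2}$ tends to $(1-(H-2)\kappa)_+$. This limit is less than $\kappa$, because $\gamma<2H-2$. Fix $y$ and $K$ so that $c_{H-2}<\kappa$.

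Give each Bernoulli leaf of the amplifier a sequence of $m$ zeros followed by ones. All values in the amplifier are then nondecreasing in time. Below, $O(1)$ terms do not depend on $m$.

We claim that an amplifier of height $h$ has value $0$ while its count is at most $K^hm$. We also claim that, whenever its value is $v\le y$,

$$\text{its count is at most }K^hm(1+c_hv)+O(1).\tag{17}$$

For $h=0$, the first claim is clear, and the count is at most $m/(1-v)\le m(1+c_0v)$.

Now consider height $h+1$. While all children have value $0$, Lemma 2(b) makes the node select a least visited child. This proves the first claim.

For (17), note that both child amplifiers have values at most $v$, so each has at most $K^hm(1+c_hv)+O(1)$ visits. By Lemma 2(b), the count of a zero leaf never exceeds that of either child amplifier by more than one. By Lemma 2(a), $N$ therefore exceeds the count of either child amplifier by at most two.

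At the last selection of a zero leaf, let $z\le v$ be the smaller of the two amplifier values. At that time, $N\le K^hm(1+c_hz)+O(1)$. Lemma 2(d) then bounds the count of this leaf by
$$K^hm\,\frac{1+c_hz}{1+\kappa z}+O(1)\le K^hm\big(1+(c_h-\kappa)_+v\big)+O(1).$$
Summing over the children proves (17).

Next, give the pivot the binary sequence whose first $n$ terms sum to $\lfloor yn\rfloor+1$ for every $n\ge1$. Once it has been visited, its empirical mean always exceeds $y$. Let $T$ be the first time at which $\hat V(w)>y$. This time is finite by Lemma 2(c), and $J_T=w$.

Put $m_*=2K^{H-2}m$. By Lemma 2(a), the two children of $w$ have counts within one of each other. For large $m$, the amplifier has value at most $y$ at time $T-1$. So (17) gives
$$n(w)\le m_*(1+c_{H-2}\,y)+O(1).$$

On the other hand, $w$ had value $0$ when it was selected with count $m_*$. By Lemma 2(d) and (b), each constant child of the root has at least $m_*(1+\kappa y)-1$ visits.

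Since $c_{H-2}<\kappa$, there is $\eta>0$ such that $n(w)\le(1-2\eta)T/3$ for all large $m$. The pivot has then produced at most $(1-\eta)yT/6$ ones.

Finally, let the pivot be Bernoulli($\pi$) with $\pi<\min(y,1/2)$, so that $w$ is the only suboptimal answer. The history just described has probability at least $2^{-T}\pi^{(1-\eta)yT/6}$. Letting $m\to\infty$ bounds the error exponent of PBAI($\gamma$) by
$$\log2+(1-\eta)\frac y6\log\frac1\pi.$$

Uniform search gives the pivot a share of $1/6$, and it outputs $w$ only if the pivot's empirical mean is at least $y$. Its exponent is therefore at least $(y\log(1/\pi)-\log2)/6$, which is strictly larger for small $\pi$. ∎
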